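\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Gs}{\Gamma^{\star}}

\begin{document}
\title{Fully Confined Recovery for Sparse Random Combinatorial Matrices: $K+1$ Measurements Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bA\in\{0,1\}^{m\times n}$ have independent columns, each uniform among the vectors with $d$ ones, and let $\by=\bA\bx$ for a $K$-sparse signal $\bx$. The confined orthogonal matching pursuit of Zhao, Wen, Yang and Ma discards every column that meets a zero of $\by$, and its guarantee asks for $m=2\e K\ln(n-K)$ measurements. We ask how far this pruning of the dictionary can be carried. A zero is the simplest integer relation among the measurements, and using all such relations gives what we call the fully confined set. For signals with continuously distributed amplitudes, we determine when this set identifies the signal. If $(\frac12+\gamma)\ln m\le d\le m/2$ and $n\le\binom md^{1-\gamma}$ for a fixed $\gamma>0$, then with high probability it does so if and only if $\by$ has more nonzero entries than $\bx$. In particular, $m=K+1$ measurements succeed with probability $\exp(-m\e^{-d})+o(1)$. The number of measurements, the degree threshold $\ln m$ and the exponent $1$ in the bound on $n$ are all optimal. The proof rests on a bound $\binom md^{-1+o(1)}$ for linear dependencies among random columns, which also yields the asymptotic singularity probability of sparse random combinatorial matrices. The fully confined set is computable in polynomial time from $O(m^2\log m)$ bits of each measurement.
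\end{abstract}

\section{Introduction}
Compressed sensing seeks a vector $\bx\in\mathbb{R}^n$ with $K$ nonzero entries from the $m$ measurements
\begin{equation}\label{equ:model}
\by=\bA\bx .
\end{equation}
The benchmark for any decoder that relies on sparsity is the problem
\begin{equation}\label{equ:l0}
\min\|\bx'\|_0\quad\mathrm{s.t.}\quad \bA\bx'=\by .
\end{equation}
If $\bA$ is Gaussian and $\bx$ is fixed, then $\bx$ is almost surely the unique solution of (\ref{equ:l0}) once $m=K+1$; see \cite[Sec.~2.2]{FR}. Practical decoders use more. Orthogonal matching pursuit (OMP) succeeds with about $2K\ln n$ Gaussian measurements \cite{TG,FlR}. Message passing succeeds with $K+o(n)$ spatially coupled measurements when $K$ is proportional to $n$ \cite{DJM}.

This paper concerns \emph{random combinatorial matrices}, whose columns are independent and uniform among the binary vectors with exactly $d\le m/2$ ones. For these matrices Zhao, Wen, Yang and Ma \cite{ZWYM} introduced the \emph{confined set} $\Gamma$, which consists of the columns that avoid all zeros of $\by$. It contains the support $\Omega$ of $\bx$ whenever the amplitudes do not cancel, so OMP can be run inside it. Under a hypothesis on the spark of $\bA$, they proved that $m=2\e K\ln(n-K)$ measurements suffice. For $n=m^\tau$ their guarantee reaches $K\approx m/(\tau\e\ln m)$.

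The same pruning is used for nonnegative signals in \cite{KDXH}. In group testing it is the COMP decoder, which needs about $K\ln n/\ln^22$ tests with near-constant column weights \cite{JAS}. Verification decoders \cite{SBB,ZP} also exploit pairs of equal measurements. Now $y_i=0$ and $y_i=y_j$ are only the first two members of a family that continues with $y_i+y_j=y_k$ and contains every integer relation among the measurements. This suggests a question: how much of the dictionary survives when all these relations are used, and how many measurements are then needed?

As we shall see, the answer depends on how often a random column falls into the span of $K$ others. For $K=m-1$, each of the remaining columns must complete $\bA_\Omega$ to a nonsingular matrix. Ferber, Kwan and Sauermann \cite{FKS} proved that a square random combinatorial matrix is singular with probability $o(1)$ when $d\ge(1+\gamma)\ln m$. Li, Litvak and Yu \cite{LLY} obtained the bound $O(d^{-1/2})$ for $d\ge C\ln m$, together with estimates of the least singular value. Sharp results are known for independent entries \cite{Tik,LT,JSS,HSW}. Jain, Sah and Sawhney \cite{JSS} also proved the bound $(\frac12+o(1))^m$ for $d=\lfloor m/2\rfloor$, and their anticoncentration theorem applies when $d$ is proportional to $m$.

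In the sparse case, even the exact singularity probability would not answer our question. For $d=2\ln m$, zero rows alone make it at least about $1/m$, so a union bound covers only $o(m)$ further columns. We separate such defects of the rows from all other causes of dependence. For the same degree, this allows $\exp((2-\varepsilon)\ln^2m)$ columns. Our contributions are the following.
\begin{itemize}
\item We define the fully confined set $\Gs\subseteq\Gamma$. For generic amplitudes, it identifies $\bx$ exactly when $\bx$ is the unique solution of (\ref{equ:l0}) (Theorem~\ref{thm:set}).
\item We bound the probability of a linear dependency among random columns by $\binom md^{-1+o(1)}$, once defects of few rows are set aside (Theorem~\ref{thm:span}). This is the main technical result, and its new range is $d=o(m)$. It implies that a square matrix is singular with probability $(1+o(1))m(1-d/m)^m$ when $d-\ln m\to\infty$ and $d=o(m)$ (Corollary~\ref{cor:sing}).
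\item For $d\ge(\frac12+\gamma)\ln m$ and $n\le\binom md^{1-\gamma}$, we prove that recovery is asymptotically equivalent to $\|\by\|_0>K$ (Theorem~\ref{thm:main}). Hence $K=m-1$ is attained throughout the range $(1+\gamma)\ln m\le d\le m/2$ of \cite{ZWYM}, with no hypothesis on the spark. For smaller logarithmic degrees, the least possible $m-K$ is $(1+o(1))m\e^{-d}$.
\item We compute $\Gs$ in polynomial time from measurements of high but finite precision (Theorem~\ref{thm:alg}).
\end{itemize}

The proof of Theorem~\ref{thm:span} follows the plan of Tikhomirov's inversion of randomness \cite{Tik}, which was extended to fixed weights in \cite{JSS}. One locates the scale at which a normal vector first becomes concentrated, and shows that very few vectors are concentrated at that scale. We carry out this plan modulo powers of two, and obtain its initial estimate by a moment argument that works for very sparse columns. Removing sparse null vectors modulo two is taken from \cite{FKS}, and counting the vectors of a subspace through a set of determining coordinates goes back to Odlyzko \cite{Odl}. Null vectors modulo prime powers are used for another model in \cite{RRG}. Theorem~\ref{thm:alg} is an application of the lattice method of \cite{LO,Fri}, which was used for regression in \cite{GKZ}.

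Sec.~\ref{sec:alg} introduces $\Gs$ and the algorithm, and Sec.~\ref{sec:analysis} analyzes them. Sec.~\ref{sec:compare} discusses the guarantees and the choice of $d$, and Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\ZZ_q=\ZZ/q\ZZ$, and
\begin{equation*}
N=\binom md,\qquad \alpha=\frac dm,\qquad \lambda=m\e^{-d}.
\end{equation*}
The $j$-th column of $\bA$ is $\bA_j$, and $\bA_\Omega$ is the submatrix on the columns in $\Omega$. The signal is independent of $\bA$, and $1\le K=|\Omega|<n$. The number of nonzero rows of $\bA_\Omega$ is $\nu$. We identify a binary vector with its support $X\subseteq[m]$, and put $\bw(X)=\sum_{i\in X}w_i$. The family of $d$-subsets of $[m]$ is $\mathcal S$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $m\to\infty$.

\section{Proposed Algorithm}\label{sec:alg}
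We first describe the reduced dictionary, and then explain how to compute it.

\subsection{The Fully Confined Set}
\begin{definition}[The fully confined set]
Let $\mathcal U=\{\bu\in\ZZ^m:\bu^T\by=0\}$. The fully confined set is
\begin{equation*}
\Gs=\{j\in[n]:\bu^T\bA_j=0\text{ for all }\bu\in\mathcal U\}.
\end{equation*}
\end{definition}

Keeping only the coordinate vectors in $\mathcal U$ gives the noiseless confined set $\Gamma$ of \cite{ZWYM}. Thus $\Gs\subseteq\Gamma$.

\begin{definition}[The generic signal]
A signal is generic if its nonzero entries are linearly independent over $\mathbb Q$.
\end{definition}

There are countably many rational relations, so independent amplitudes without atoms are generic with probability $1$. This covers Gaussian sparse signals, and all signals in \cite{ZWYM} whose amplitudes have a density. It does not cover flat signals. We define the success event
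\begin{equation*}
\mathbb S=\{\Gs=\Omega\text{ and }\operatorname{rank}\bA_\Omega=K\}.
\end{equation*}

\begin{theorem}[Structure of $\Gs$]\label{thm:set}
Let $\bA$ be a binary matrix without zero columns, and let $\bx$ be generic. Then $\|\by\|_0=\nu$ and
\begin{equation}\label{equ:closure}
\Gs=\{j:\bA_j\in\operatorname{span}\bA_\Omega\}\supseteq\Omega .
\end{equation}
Every index in $\Gs$ is used by some solution of (\ref{equ:model}) with at most $K$ nonzero entries. Moreover, $\mathbb S$ holds if and only if $\bx$ is the unique solution of (\ref{equ:l0}).
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:set}.
\end{IEEEproof}

Hence no further column can be discarded on the basis of sparsity alone.

\subsection{Fully Confined Recovery Algorithm}
Algorithm~\ref{alg:full} receives $\by_{\mathrm{eff}}=\by+\bv$, where the error $\bv$ may be zero, and a precision parameter $B$. It does not need $K$. The integer relations are found by the Lenstra--Lenstra--Lov\'asz (LLL) algorithm \cite{LLL}.

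\begin{algorithm}[t]
\caption{Fully confined recovery}\label{alg:full}
\begin{algorithmic}
\STATE Input: $\by_{\mathrm{eff}}\in\mathbb R^m$, $\bA\in\{0,1\}^{m\times n}$, and $B$.
\STATE Round $2^B\by_{\mathrm{eff}}$ to a nearest $\hat\by\in\ZZ^m$.
\STATE Compute an LLL-reduced basis of $\{(\bu,\bu^T\hat\by):\bu\in\ZZ^m\}$.
\STATE Let $\hat{\mathcal U}$ consist of the parts $\bu$ of the basis vectors of length at most $m^{2m}$. \textbf{(Preprocessing)}
\STATE $\hat\Gamma=\{j:\bu^T\bA_j=0\ \forall\bu\in\hat{\mathcal U}\}$. \textbf{(Identification)}
\STATE $\hat\bx_{\hat\Gamma}\in\argmin_{\bz}\|\by_{\mathrm{eff}}-\bA_{\hat\Gamma}\bz\|_2$. \textbf{(Estimation)}
\STATE Output: $\hat\bx$, extended by zero outside $\hat\Gamma$.
\end{algorithmic}
\end{algorithm}

The preprocessing does not read $\bA$, and its cost is polynomial in $m$ and the bit length of $\hat\by$. The identification takes at most $|\hat{\mathcal U}|nd\le mnd$ additions of integers with $O(m\log m)$ bits. A single least squares problem is solved.

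\section{Analysis of the Proposed Algorithm}\label{sec:analysis}
We study the sparsity of $\by$ and the span of the support columns, and then derive the recovery results without and with noise. In Secs.~\ref{sec:y}--\ref{sec:noiseless} and their proofs, $\bA$ is a random combinatorial matrix, $\gamma\in(0,\frac12)$ is fixed, $m\to\infty$, and
\begin{equation}\label{equ:range}
\gamma\ln m\le d\le m/2 .
\end{equation}
We pass to subsequences without comment when distinguishing ranges of the parameters. Put $K_0=m-\lfloor m/\ln N\rfloor$. Since $d\ln(m/d)\le\ln N\le\min\{d\ln m,m\ln2\}$, we have
\begin{equation}\label{equ:facts}
\begin{gathered}
m=N^{o(1)},\qquad m-o(m)\le K_0\le m-1,\\
\alpha K_0\ge d-2,\qquad \lambda=o(m-K_0).
\end{gathered}
\end{equation}

\subsection{The Sparsity of $\by$}\label{sec:y}
The following occupancy facts are standard. They show that $\lambda$ describes the number of zeros of $\by$ when $K$ is close to $m$.

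\begin{lemma}\label{lem:nu}
If $K\le K_0$, then $\nu>K$ w.h.p. Suppose instead that $K_0\le K\le m$. If $\lambda\to\lambda_0\in[0,\infty)$, then $m-\nu$ converges in law to a Poisson variable of mean $\lambda_0$. If $\lambda\to\infty$, then $(m-\nu)/\lambda\to1$ in probability.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nu}.
\end{IEEEproof}

\subsection{The Span of the Support Columns}
A zero row, or a pair of equal rows, puts all columns on a hyperplane whose equation involves few coordinates. The next definition excludes such hyperplanes.

\begin{definition}[The balanced hyperplane]
An integer vector $\bw\in\ZZ^m$ is balanced if it has at least $m/100$ odd entries and at least $m/100$ even entries. Vectors $X_1,\dots,X_k\in\mathcal S$ lie on a balanced hyperplane if $\bw(X_1)=\dots=\bw(X_k)$ for some balanced $\bw$.
\end{definition}

If the common value is $b$, then $d\bw-b\boldsymbol 1$ is orthogonal to each $X_j$. Consequently,
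\begin{equation}\label{equ:extend}
\bw(X)=b\quad\text{for all }X\in\mathcal S\cap\operatorname{span}(X_1,\dots,X_k).
\end{equation}

\begin{theorem}[Dependencies on balanced hyperplanes]\label{thm:span}
Fix $\varepsilon>0$. Let $K_0\le k\le m$, and let $X_1,\dots,X_k$ be independent and uniform in $\mathcal S$. For all sufficiently large $m$, the probability that these vectors are linearly dependent over $\mathbb R$ and also lie on a balanced hyperplane is at most $N^{-1+\varepsilon}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:span}.
\end{IEEEproof}

For comparison, two given columns coincide with probability $N^{-1}$. To apply the theorem we need a balanced hyperplane through the support columns.

\begin{lemma}\label{lem:balanced}
Let $K_0\le K\le m-1$, and let $\mathbb B$ be the event that the columns of $\bA_\Omega$ lie on a balanced hyperplane.
\begin{enumerate}
\item If $d\ge(\frac12+\gamma)\ln m$, then $\PP\{\nu>K,\ \mathbb B^c\}\to0$.
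\item If $\lambda\to\infty$ and $m-K\ge(1+\gamma)\lambda$, then $\PP\{\mathbb B\}\to1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:balanced}.
\end{IEEEproof}

Theorem~\ref{thm:span} also sharpens the result of \cite{FKS} that is quoted in \cite{ZWYM}. The following is the fixed-weight counterpart of the singularity theorem of Litvak and Tikhomirov \cite{LT}.

\begin{corollary}[Singularity probability]\label{cor:sing}
If $d-\ln m\to\infty$ and $d=o(m)$, then an $m\times m$ random combinatorial matrix is singular with probability
\begin{equation*}
(1+o(1))\,m\left(1-\frac dm\right)^m .
\end{equation*}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:sing}.
\end{IEEEproof}

\subsection{Recovery in the Noiseless Linear System}\label{sec:noiseless}
We can now answer the question of the introduction.

\begin{theorem}[Recovery criterion]\label{thm:main}
Suppose that (\ref{equ:range}) holds, that $\bx$ is generic, and that $K<n\le\binom md^{1-\gamma}$.
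\begin{enumerate}
\item If $d\ge(\frac12+\gamma)\ln m$, then w.h.p.
\begin{equation*}
\mathbb S\text{ holds}\quad\Longleftrightarrow\quad\|\by\|_0>\|\bx\|_0 .
\end{equation*}
\item If $m\e^{-d}\to\infty$, then
\begin{equation*}
\PP\{\mathbb S\}\to
\begin{cases}
1,& m-K\ge(1+\gamma)m\e^{-d},\\
0,& m-K\le(1-\gamma)m\e^{-d}.
\end{cases}
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}[One extra measurement]\label{cor:one}
Under the hypotheses of Theorem~\ref{thm:main}, if $m=K+1$, then
\begin{equation*}
\PP\{\mathbb S\}=\exp(-m\e^{-d})+o(1).
\end{equation*}
If $d-\ln m\to\infty$, then $\PP\{\mathbb S\}\to1$ for every $K\le m-1$.
\end{corollary}
\begin{IEEEproof}
If $\lambda\to\infty$, apply the second part of Theorem~\ref{thm:main}. If $\lambda$ has a finite limit, combine the first part with Lemma~\ref{lem:nu}.
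\end{IEEEproof}

\emph{Remark 1:} The corollary is sharp in all three parameters. If $K\ge m$, then $\mathbb S$ never holds, because $m$ independent columns span every other column. If $K=m-1$ and $d-\ln m\to-\infty$, the success probability tends to $0$. Finally, a second copy of a support column destroys $\mathbb S$, so $\PP\{\mathbb S\}\le(1-1/N)^{n-K}$. Thus the exponent $1-\gamma$ cannot be replaced by any constant larger than $1$. By Theorem~\ref{thm:set}, the same limits apply to (\ref{equ:l0}).

\subsection{Recovery in the Noisy Linear System}
The set $\Gs$ is defined by exact relations, but finitely many digits suffice to find it.

\begin{theorem}[Finite precision]\label{thm:alg}
Let $\bA$ be a binary matrix with $m\ge2$ rows and no zero column. Suppose that the nonzero entries of $\bx$ are independent and have densities bounded by $\Lambda$. With probability at least $1-\Lambda m^{5m^2}2^{-B}$, Algorithm~\ref{alg:full} finds $\hat\Gamma=\Gs$ for every error with $\|\bv\|_\infty\le2^{-B-1}$. If $\mathbb S$ also holds, then $\|\hat\bx-\bx\|_2\le m^m\|\bv\|_\infty$.
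\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

For bounded $\Lambda$, the choice $B=\lceil6m^2\log_2m\rceil$ therefore attains the success probabilities of Theorem~\ref{thm:main}. The output is exact when $\bv=\boldsymbol 0$.

\section{Discussion of the Results}\label{sec:compare}
Our results are asymptotic, and we report no simulations.

\subsection{Comparison With Confined OMP}
Table~\ref{tab:compare} lists the guarantees for polynomial $n$. The admissible sparsity grows by a factor of about $\tau\e\ln m$ and no longer depends on $\tau$. The price is precision. Confined OMP only has to recognize zeros, and it also applies to flat signals. Algorithm~\ref{alg:full} needs generic amplitudes, and its guarantee tolerates only extremely small noise.

\begin{table}[t]
\caption{Guarantees for $n=m^\tau$ with fixed $\tau>1$.}\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|}
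\hline
 & Confined OMP \cite{ZWYM} & Algorithm~\ref{alg:full}\\ \hline
Sparsity $K$ & $\approx m/(\tau\e\ln m)$ & $m-1$\\ \hline
Degree $d$ & $\tau\ln m$ & $\ln m+\omega(1)$\\ \hline
Spark hypothesis & yes & no\\ \hline
Relations used & $y_i=0$ & all integer relations\\ \hline
\end{tabular}
\end{table}

\subsection{Optimization of Column Degree $d$}
Suppose that $l=m-K$ extra measurements are available, where $l\to\infty$ and $l\le m^{1-2\gamma}$, and that $n$ is polynomial in $m$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:nu}, the critical degree in the range (\ref{equ:range}) is $\ln(m/l)$. For each fixed $\delta>0$, recovery succeeds w.h.p. if $d\ge\ln(m/l)+\delta$, and fails w.h.p. if $d\le\ln(m/l)-\delta$. The bound in \cite{ZWYM} deteriorates for large $d$ because the zeros of $\by$ disappear. The fully confined set does not need any zeros.

\section{Conclusion}\label{sec:conclusion}
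We extended the confined set from the zeros of $\by$ to all integer relations among its entries. For generic signals and sparse random combinatorial matrices, the resulting set equals the support up to the limit $K=m-1$, even with $\binom md^{1-\gamma}$ columns. For $d\ge(\frac12+\gamma)\ln m$, the only obstruction, asymptotically, is that $\by$ has at most $K$ nonzero entries. Our results do not locate the transition in $n$ within the window $\binom md^{1-o(1)}$, and they do not cover $d=o(\ln m)$. We also do not know how few bits per measurement an efficient decoder needs.

\appendices

\section{The Proof of Theorem~\ref{thm:set}}\label{app:set}
Let $V=\operatorname{span}\bA_\Omega$. For $\bu\in\ZZ^m$, the number $\bu^T\by=\sum_{j\in\Omega}(\bu^T\bA_j)x_j$ is an integer combination of the amplitudes. It vanishes only if all its coefficients do, so $\mathcal U=V^\perp\cap\ZZ^m$. Taking coordinate vectors gives $\|\by\|_0=\nu$. Since $V^\perp$ has an integer basis, (\ref{equ:closure}) follows.

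Suppose that $\mathbb S$ holds and $\bA\bx'=\by$, where $\bx'$ has support $\Omega'$ and $|\Omega'|\le K$. Every integer vector orthogonal to $\bA_{\Omega'}$ belongs to $\mathcal U$, so $V\subseteq\operatorname{span}\bA_{\Omega'}$. As $\dim V=K$, the two spaces are equal. Hence $\Omega'\subseteq\Gs=\Omega$, and then $\bx'=\bx$.

If $j\in\Gs\setminus\Omega$, there is a null vector $\bz$ of $\bA$ supported in $\Omega\cup\{j\}$, with $z_j\ne0$ and $z_i\ne0$ for some $i\in\Omega$. Then $\bx-(x_i/z_i)\bz$ is another solution with at most $K$ nonzero entries, and it uses $j$. If $\operatorname{rank}\bA_\Omega<K$, the same construction with $\bz$ supported in $\Omega$ gives a sparser solution. \hfill\IEEEQED

\section{The Proof of Lemma~\ref{lem:nu}}\label{app:nu}
A union bound over sets of $K$ rows gives $\PP\{\nu\le K\}\le\binom mK(K/m)^{dK}$. For $K\le m/2$ this is at most $(\e2^{1-d})^K$. For $m/2<K\le K_0$ we have $m-K\ge m/(2\ln N)$, and the bound is at most $(2\e^{1-d/2}\ln N)^{m-K}$. Both expressions tend to $0$, because $\ln N\le d^2/\gamma$.

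Let $K_0\le K\le m$. Then $\EE[m-\nu]=m(1-\alpha)^K\le\e^2\lambda$, which settles the case $\lambda\to0$. In the other cases $d\le\ln m+O(1)$, so $K\alpha^2\to0$ and $\alpha(m-K)\le1/\ln(m/d)\to0$. For fixed $s$, the $s$-th factorial moment of $m-\nu$ is therefore
\begin{equation*}
s!\binom ms\left(\binom{m-s}{d}\Big/N\right)^K=(1+o(1))\lambda^s .
\end{equation*}
The two claims follow from the method of moments and from Chebyshev's inequality. \hfill\IEEEQED

\section{A Lemma on Split Pairs}\label{app:pairs}
Pairing coordinates is a standard way to create independence in a vector of fixed weight; see, e.g., \cite{JSS}. We use the following form.

\begin{lemma}\label{lem:pairs}
Let $X$ be a uniform $a$-subset of $[M]$, where $M\ge4$ and $0<a<M$, and put $\beta=a/M$. Fix $p\ge1$ disjoint pairs, and let $Z$ count those with exactly one element in $X$. Then
\begin{equation*}
\EE Z\ge2p\beta(1-\beta),\qquad \operatorname{Var}Z\le\EE Z .
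\end{equation*}
If real numbers $\theta_i$ satisfy $|\cos\pi(\theta_i-\theta_j)|\le c$ on each of the pairs $\{i,j\}$, then, with $0^0=1$,
\begin{equation*}
\Big|\EE\exp\Big(2\pi\mathrm i\sum_{i\in X}\theta_i\Big)\Big|\le\EE\,c^Z .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
One pair is split with probability $\pi_1=\frac{2a(M-a)}{M(M-1)}$, which gives the bound on $\EE Z$. Two pairs are both split with probability $\pi_2$, where
\begin{align*}
\frac{\pi_2}{\pi_1^2}&=\Big(1-\frac{M-1}{a(M-a)}\Big)\frac{M(M-1)}{(M-2)(M-3)}\\
&\le\frac{(M-1)(M-2)}{M(M-3)}\le1+\frac1p .
\end{align*}
Here we used $a(M-a)\le M^2/4$ and $2p\le M$. Thus $\EE[Z(Z-1)]\le(\EE Z)^2$, which is the variance bound. Finally, condition on which pairs are split and on $X$ outside them. The choices inside the split pairs are independent and uniform, and each contributes a factor of modulus at most $c$.
\end{IEEEproof}

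\section{The Proof of Theorem~\ref{thm:span}}\label{app:span}
It suffices to prove the bound $N^{-1+2\varepsilon}$ for each $\varepsilon\in(0,\frac12)$. Throughout, $m$ is sufficiently large.

\subsection{Typical Columns}
Choose a constant $\kappa=\kappa(\varepsilon)\in(0,\frac1{100}]$ such that
\begin{equation}\label{equ:kappa}
\sum_{i\le5\kappa d}\binom mi\le N^{\varepsilon/8},\qquad \e^{12\kappa d}\le N^{\varepsilon/8}.
\end{equation}
This is possible because the sum is at most $(\e m/(5\kappa d))^{5\kappa d}$ and $\ln N\ge d\ln(m/d)\ge d\ln2$. Put $h=\lfloor\kappa m\rfloor$ and $N_a=\binom{m-3h}{a}$. For $a\le d$ we have $\binom ma\le(1+12\kappa)^dN_a$ and $N\le\binom ma\binom m{d-a}$. Hence
\begin{equation}\label{equ:Na}
N_a\ge N^{1-\varepsilon/4}\quad\text{for }(1-5\kappa)d\le a\le d .
\end{equation}

For each balanced $\sigma\in\{0,1\}^m$, fix a partition $[m]=J_1\cup J_2\cup J_3$ as follows. The set $J_2$ is a union of $h$ disjoint pairs, on each of which $\sigma$ takes both values, and $|J_3|=h$. For $I\subseteq[m]$ with $|I|\le h$, call $X\in\mathcal S$ \emph{$(\sigma,I)$-typical} if $|X\cap I|\le2\kappa d$ and the numbers $d_i=|X\cap J_i|$ satisfy
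\begin{equation}\label{equ:typical}
\tfrac12\alpha|J_i|\le d_i\le\tfrac32\alpha|J_i|,\qquad i=2,3 .
\end{equation}
Condition (\ref{equ:typical}) implies $(1-5\kappa)d\le d_1\le d$ and $1\le d_3\le3h/4$.

A hypergeometric variable $H$ satisfies $\PP\{|H-\EE H|\ge\EE H/2\}\le2\e^{-\EE H/12}$ \cite[Cor.~2.3 and Thm.~2.10]{JLR}. Apply this to $J_2$, to $J_3$, and to an $h$-set containing $I$. A uniform $X\in\mathcal S$ is then atypical with probability at most $\e^{-\kappa d/15}$. Put
\begin{equation*}
r=\left\lceil\frac{45m}{\kappa d}\right\rceil=o(m).
\end{equation*}

\begin{lemma}\label{lem:regular}
The following hold outside an event of probability at most $N^{-1+o(1)}$.
\begin{itemize}
\item[(R1)] For every $(\sigma,I)$, fewer than $r$ of $X_1,\dots,X_k$ are atypical.
\item[(R2)] Any $r$ or fewer of $X_1,\dots,X_k$ are linearly independent modulo $2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
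There are at most $8^m$ choices of $\sigma$, $I$ and a set of $r$ columns. So (R1) fails with probability at most $8^m\e^{-3m}\le2^{-m}\le N^{-1}$.

Let $P_t$ be the probability that $t$ given columns sum to zero modulo $2$. For (R2) we bound $\sum_{2\le t\le r}\binom mtP_t$. Always $P_t\le1/N$. This suffices when $\alpha$ is bounded away from $0$, since then $r=O(1)$. We may therefore assume that $\alpha\to0$.

Put $C=\e^{1+2/\gamma}$, and first let $t\alpha\le2/(\e C)$. Columns with zero sum cover at most $td/2$ rows. A union bound over these rows gives $P_t\le(\e t\alpha/2)^{td/2}$. Since $m\le\e^{d/\gamma}$,
\begin{equation*}
\binom mtP_t\le(Ct\alpha/2)^{td/2}\le(C\alpha)^d\le\frac{(\e C)^d}{N}=N^{-1+o(1)} .
\end{equation*}
The second inequality holds because $x\mapsto(C\alpha x)^{x}$ decreases while $C\alpha x\le1/\e$. There are at most $m=N^{o(1)}$ such terms.

For larger $t$, generate the columns from independent Bernoulli($\alpha$) entries, conditioned on having weight $d$. The value $d$ is the mode of the weight, whose variance is at most $d$. By Chebyshev's inequality it has probability at least $1/(7\sqrt d)\ge1/d$. Before conditioning, the rows are independent, and each has an even sum with probability $\frac12(1+(1-2\alpha)^t)\le\e^{-c_1}$, where $c_1=c_1(\gamma)>0$. So $P_t\le d^t\e^{-c_1m}$. These terms add up to at most $(\e dm/r)^r\e^{-c_1m}=\e^{-c_1m+o(m)}$. This is less than $1/N$, because $N=\e^{o(m)}$.
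\end{IEEEproof}

\subsection{Few Vectors Are Concentrated}
Let $q\ge2$ be a power of two. For a balanced $\bw$ in $\ZZ^m$ or $\ZZ_q^m$, put $\sigma=\bw\bmod2$ and define
\begin{equation*}
\rho_q(\bw)=\min_{|I|\le h}\max_{b}\ \PP\left\{\begin{gathered}X\text{ is }(\sigma,I)\text{-typical},\\ \bw(X)\equiv b\ (\mathrm{mod}\ q)\end{gathered}\right\},
\end{equation*}
where $X$ is uniform in $\mathcal S$. Fix a minimizing set $I_q(\bw)$ that depends only on $\bw\bmod q$.

\begin{lemma}\label{lem:count}
Let $q\le N^{1-\varepsilon}$ and $b_0\in\ZZ_q$. Let $Z_1,\dots,Z_{r'}\in\mathcal S$ be linearly independent modulo $2$, where $0\le r'\le r$. Let $\bw$ be uniform among the $q^{m-r'}$ vectors in $\ZZ_q^m$ with $\bw(Z_i)=b_0$ for all $i$. Then
\begin{equation*}
\PP\{\bw\text{ is balanced and }\rho_q(\bw)>3/q\}\le\e^{-6m}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We begin with two facts from linear algebra.

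(F1) If $Y_1,\dots,Y_l,Z_1,\dots,Z_{r'}$ are linearly independent modulo $2$, then $\bw(Y_1),\dots,\bw(Y_l)$ are independent and uniform. Indeed, the matrix of these vectors has an odd maximal minor, so it defines a surjection onto $\ZZ_q^{l+r'}$. This also justifies the count $q^{m-r'}$.

(F2) For $J\subseteq[m]$, conditionally on the entries of $\bw$ outside $J$, all but at most $r$ entries in $J$ are independent and uniform. We call them free. To see this, note that $\bw_J$ is uniform on a coset of the solution group of at most $r$ homogeneous equations. In a nonzero equation $\sum_ic_iz_i=0$, choose the coefficient $c_j$ that contains the fewest factors of two. Then $c_i=c_jc_i'$ in $\ZZ_q$ for suitable $c_i'$, and the equation holds whenever $z_j=-\sum_{i\ne j}c_i'z_i$. Substitute this into the other equations and repeat. The solution group thus projects onto all values of the coordinates that were never chosen, which proves (F2).

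Fix a balanced $\sigma$ and its partition. We discard three events of probability at most $\e^{-8m}$ each. Outside them, we show that $\bw\equiv\sigma\pmod2$ implies $\rho_q(\bw)\le3/q$. This suffices, since $3\cdot2^m\e^{-8m}\le\e^{-6m}$.

\emph{Step 1: a bounded density from $J_1$.} For $|I|\le h$, $(1-5\kappa)d\le a\le d$ and $s\in\ZZ_q$, let $\mathcal F_{I,a,s}$ be the family of $a$-sets $Y\subseteq J_1$ with $|Y\cap I|\le2\kappa d$ and $\bw(Y)=s$. Put
\begin{equation*}
f_{I,a}(s)=\frac q{N_a}|\mathcal F_{I,a,s}|,\qquad L=2^{1+5/\varepsilon}\e^{32/\kappa}.
\end{equation*}
The average of $f_{I,a}$ over $\ZZ_q$ is at most $1$. We claim that, except with probability $\e^{-8m}$,
\begin{equation}\label{equ:step1}
\text{some }I\text{ satisfies }f_{I,a}(s)\le L\text{ for all }a\text{ and }s.
\end{equation}

Let $\ell=\lfloor\frac\varepsilon2\log_2N\rfloor$ and $T=\lceil h/(2\ell)\rceil$. A \emph{record} consists of $T$ rounds. Round $t$ specifies $a_t$, $s_t$ and a sequence $Y_{t,1},\dots,Y_{t,\ell}$ of $a_t$-subsets of $J_1$. We require all the $Y_{t,i}$, together with the $Z_i$, to be linearly independent modulo $2$. The weight of a record is $\prod_t(q/N_{a_t})^\ell$. Let $\Phi$ be the total weight of the records with $\bw(Y_{t,i})=s_t$ for all $t$ and $i$. By (F1), a given record has this property with probability $q^{-\ell T}$. Therefore
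\begin{equation*}
\EE\,\Phi\le((d+1)q)^T\le N^{2T}\le2^{5\ell T/\varepsilon}.
\end{equation*}

Suppose that (\ref{equ:step1}) fails. We build records round by round. Before a round, let $W$ be the span modulo $2$ of the $Z_i$ and the sets chosen so far. Its dimension is at most $r+(T-1)\ell\le h$. Choose a set $I$ of $\dim W$ coordinates on which the projection of $W$ is injective. There are $a$ and $s$ such that $\mathcal F=\mathcal F_{I,a,s}$ satisfies
\begin{equation*}
|\mathcal F|>LN_a/q\ge N^{3\varepsilon/4},
\end{equation*}
where we used (\ref{equ:Na}). Within a coset of $W$, a vector is determined by its restriction to $I$. By (\ref{equ:kappa}), each coset therefore contains at most $N^{\varepsilon/8}$ members of $\mathcal F$. The span of $W$ and fewer than $\ell$ further vectors consists of at most $N^{\varepsilon/2}/2$ cosets, so it contains at most half of $\mathcal F$.

Thus the round can be completed in at least $(|\mathcal F|/2)^\ell$ ways, whose total weight is at least $(L/2)^\ell$. After $T$ rounds we get $\Phi\ge(L/2)^{\ell T}$. Since $\ell T\ge\kappa m/4$, Markov's inequality bounds the probability of this by $\e^{-32\ell T/\kappa}\le\e^{-8m}$.

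From now on, $I$ is a set as in (\ref{equ:step1}), chosen as a function of $\bw_{J_1}$.

\emph{Step 2: smoothing by $J_2$.} Let $\|\cdot\|$ denote distance to the nearest integer, and let $\theta\in(0,\frac12)$ be a small constant. Fix $t\in\ZZ_q\setminus\{0\}$. Call a pair $\{i,j\}$ of $J_2$ \emph{resonant} if $\Delta=w_i-w_j$ is odd and $\|t\Delta/q\|\le\theta$.

Write $t/q=t'/q'$ in lowest terms. If $\Delta$ is uniform, then $t'\Delta$ is uniform modulo $q'$, and it is nonzero modulo $q'$ when $\Delta$ is odd. At most $2\theta q'$ nonzero residues $x$ have $\|x/q'\|\le\theta$. So a pair of free entries is resonant with probability at most $2\theta$. By (F2) with $J=[m]$, all but at most $r\le h/4$ pairs consist of free entries. Since $q\le2^m$, the probability that some $t\ne0$ has at least $h/2$ resonant pairs is at most $2^m2^h(2\theta)^{h/4}$. We fix $\theta=\theta(\kappa)$ so that this is at most $\e^{-8m}$, and discard that event.

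Assume now that $\bw\equiv\sigma\pmod2$ on $J_2$, so that every $\Delta$ is odd. Let $Y_2$ be a uniform $d_2$-subset of $J_2$, with $d_2$ as in (\ref{equ:typical}). For $t\ne0$, apply Lemma~\ref{lem:pairs} to the nonresonant pairs. Here $\beta\in[\alpha/2,3/4]$, so $\EE Z\ge h\alpha/8\ge\kappa d/16$. By Chebyshev's inequality,
\begin{equation*}
\big|\EE_{Y_2}\e^{2\pi\mathrm it\bw(Y_2)/q}\big|\le\xi:=(\cos\pi\theta)^{\kappa d/32}+\frac{64}{\kappa d}=o(1).
\end{equation*}
Define
\begin{equation*}
g_{d_1,d_2}(s)=\EE_{Y_2}\,f_{I,d_1}(s-\bw(Y_2)).
\end{equation*}
This function takes values in $[0,L]$ and has average at most $1$. By Parseval's identity, its variance over $\ZZ_q$ is at most $\xi^2$ times the average of $f_{I,d_1}^2$, and hence at most $\xi^2L$. Therefore the set $\mathcal P_{d_1,d_2}=\{s:g_{d_1,d_2}(s)>2\}$ has at most $\xi^2Lq$ elements.

\emph{Step 3: removing the peaks by $J_3$.} Condition on $\bw_{J_1\cup J_2}$ as above. Fix $d_1$, $d_2$ and $s$. By (F2), the probability that $s-w_i\in\mathcal P_{d_1,d_2}$ for at least $h/(8L)$ free indices $i\in J_3$ is at most $2^h(\xi^2L)^{h/(8L)}$. As $L$ is constant and $\xi\to0$, the sum over the at most $m^22^m$ triples $(d_1,d_2,s)$ is at most $\e^{-8m}$. Outside this event, all triples satisfy
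\begin{equation}\label{equ:step3}
|\{i\in J_3:s-w_i\in\mathcal P_{d_1,d_2}\}|\le\frac h{8L}+r\le\frac h{4L}.
\end{equation}

Finally, let $X$ be uniform in $\mathcal S$, and condition on sizes $d_1,d_2,d_3$ that satisfy (\ref{equ:typical}). The sets $Y_i=X\cap J_i$ are then independent and uniform. Draw the elements of $Y_3$ one at a time. Given the others, the last one is uniform among at least $h/4$ indices. By (\ref{equ:step3}), for every $b$ we have $b-\bw(Y_3)\in\mathcal P_{d_1,d_2}$ with probability at most $1/L$. Consequently,
\begin{align*}
&q\,\PP\{|X\cap I|\le2\kappa d,\ \bw(X)=b\mid d_1,d_2,d_3\}\\
&\qquad\le\EE_{Y_3}\,g_{d_1,d_2}(b-\bw(Y_3))\le2+L\cdot\frac1L=3 .
\end{align*}
Averaging over the sizes gives $\rho_q(\bw)\le3/q$.
\end{IEEEproof}

\subsection{Completion of the Proof}
Let $Q$ be the largest power of two not exceeding $N^{1-\varepsilon}$. Consider the property
\begin{itemize}
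\item[(R3)] Every balanced $\bw\in\ZZ^m$ with $\bw(X_1)=\dots=\bw(X_k)$ has $\rho_Q(\bw)\le3/Q$.
\end{itemize}
We first show that the probability that (R1) and (R2) hold while (R3) fails is at most $2^{-m}$.

Suppose that $\bw$ violates (R3), and let $q\ge2$ be the least power of two with $\rho_q(\bw)>3/q$. Then $4\le q\le Q$, and
\begin{equation}\label{equ:critical}
3/q<\rho_q(\bw)\le\rho_{q/2}(\bw)\le6/q .
\end{equation}
Let $b_0$ be the common value of the $\bw(X_j)$ modulo $q$. Let $\mathcal A\subseteq[k]$ index the columns that are atypical for $(\bw\bmod2,I_q(\bw))$. By (R1) and (R2), we have $|\mathcal A|<r$, and these columns are independent modulo $2$.

There are at most $m4^m$ choices of $(q,b_0,\mathcal A)$. Fix one, and condition on the columns in $\mathcal A$. By Lemma~\ref{lem:count}, at most $\e^{-6m}q^{m-|\mathcal A|}$ balanced vectors in $\ZZ_q^m$ satisfy (\ref{equ:critical}) and take the value $b_0$ on those columns. For each such vector, the probability that all remaining columns are typical and give the value $b_0$ is at most $(6/q)^{k-|\mathcal A|}$. Also $q^{m-k}\le N^{m/\ln N}=\e^m$. The total probability is thus at most
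\begin{equation*}
m4^m\cdot\e^{-6m}\cdot6^m\cdot\e^m=m(24\e^{-5})^m\le2^{-m}.
\end{equation*}

Next, consider the subspaces $V\subseteq\mathbb R^m$ that are spanned by members of $\mathcal S$ and for which some balanced vector is constant on $V\cap\mathcal S$. For each of them, fix such a vector $\bw_V$. Let $\mathcal T_V$ be the set of members of $V\cap\mathcal S$ that are typical for $(\bw_V\bmod2,I_Q(\bw_V))$. Call $V$ \emph{thin} if $|\mathcal T_V|\le3N/Q$.

Suppose that (R1)--(R3) hold, and that $X_1,\dots,X_k$ are dependent and lie on a balanced hyperplane. By (\ref{equ:extend}) and (R3), their span $V$ is thin. Take a relation $\sum_jc_jX_j=\boldsymbol 0$ with integer coefficients whose greatest common divisor is $1$. By (R2), more than $r$ coefficients are odd. By (R1), some $j$ with $c_j\ne0$ has $X_j\in\mathcal T_V$. For this $j$, the span $V_j$ of the other $k-1$ columns equals $V$.

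For each fixed $j$, the space $V_j$ is independent of $X_j$. So the probability that $V_j$ is thin and $X_j\in\mathcal T_{V_j}$ is at most $3/Q$. Altogether, the probability in Theorem~\ref{thm:span} is at most $N^{-1+o(1)}+2^{-m}+3m/Q\le N^{-1+2\varepsilon}$. \hfill\IEEEQED

\section{The Proof of Lemma~\ref{lem:balanced}}\label{app:balanced}
Let $X_1,\dots,X_K$ be the support columns, and let $\mathcal R$ be their union, so that $|\mathcal R|=\nu$. Call $U\subseteq[m]$ a \emph{parity set} if all the numbers $|X_j\cap U|$ have the same parity. Let $\Pi$ be the number of parity sets $U\subseteq\mathcal R$ with $1\le|U|<m/100$.

The vectors $\bw\in\ZZ^{\mathcal R}$ with $\bw(X_1)=\dots=\bw(X_K)$ form the kernel of an integer matrix with $K-1$ rows. This kernel is a direct summand of $\ZZ^{\mathcal R}$, so it has at least $2^{\nu-K+1}$ residues modulo $2$. If $U$ is the support of such a residue, then $U$ and $\mathcal R\setminus U$ are parity sets. If $\bw$, extended by zero, is not balanced, then one of these two sets has fewer than $m/100$ elements. At most $2(\Pi+1)$ residues are of this kind. Hence
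\begin{equation}\label{equ:suff}
\Pi+1<2^{\nu-K}\quad\Longrightarrow\quad\mathbb B .
\end{equation}

We now estimate $\EE\,\Pi$. The estimates hold for all $K_0\le K\le m$. Let $E_u$ be the expected number of parity sets of size $u\le m/2$. Given $U$ with $|U|=u$, pair its elements with distinct elements outside $U$. Lemma~\ref{lem:pairs} with $c=0$ and the Cauchy--Schwarz inequality give
\begin{equation*}
|\EE(-1)^{|X\cap U|}|\le\PP\{Z=0\}\le\frac1{1+\EE Z}.
\end{equation*}
With $t=u\alpha(1-\alpha)$, each parity thus has probability at most $1-t/(1+2t)$, and
\begin{equation}\label{equ:Eu}
E_u\le2\binom mu\Big(1-\frac t{1+2t}\Big)^K .
\end{equation}
If $u>m/d$, then $t\ge\frac12$. Therefore
\begin{equation}\label{equ:large}
\sum_{m/d<u<m/100}E_u\le2(100\e)^{m/100}(3/4)^K\le\e^{-m/5}.
\end{equation}
If $u\le m/d$, then $t/(1+2t)\ge u\alpha/6$, and (\ref{equ:facts}) gives
\begin{equation}\label{equ:middle}
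E_u\le2\Big(\frac{\e m}u\,\e^{-d/7}\Big)^u .
\end{equation}
In particular, the sizes $m/d^2<u\le m/d$ contribute at most $2\sum_{u\ge1}(\e d^2\e^{-d/7})^u=o(1)$.

Let $u\le m/d^2$. All intersections with $U$ are odd with probability at most $(u\alpha)^K\le d^{-K}$, which contributes at most $2^md^{-K}=o(1)$ in total. For the even case put $z=\sqrt{m/u}/d\ge1$. Since $\PP\{|X\cap U|=i\}\le(u\alpha)^i/i!$ and $zu\alpha=\sqrt{u/m}$,
\begin{align*}
\EE\big[z^{|X\cap U|};\ |X\cap U|\text{ even}\big]&\le\e^{-u\alpha}+\cosh\sqrt{u/m}-1\\
&\le\e^{-u\alpha}(1+2u/m).
\end{align*}
The inclusion $U\subseteq\mathcal R$ forces $\sum_j|X_j\cap U|\ge u$. So the probability that $U\subseteq\mathcal R$ and all intersections are even is at most $z^{-u}\e^{-u\alpha K+2u}\le(\e^{4-d}/z)^u$. Multiplying by $(\e m/u)^u$ and summing, we obtain
\begin{equation*}
\EE\,\Pi\le\sum_{u\ge1}\Big(\frac\mu u\Big)^{u/2}+o(1),\qquad\mu=\e^{10}d^2m\e^{-2d}.
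\end{equation*}

In the first case of the lemma $\mu\to0$. Then $\Pi=0$ w.h.p., and (\ref{equ:suff}) applies whenever $\nu>K$. In the second case $\mu=o(\lambda)$. Since $(4\mu/u)^{u/2}\le\e^\mu$, we have $\EE\,\Pi\le\e^\mu+o(1)$. By Markov's inequality and Lemma~\ref{lem:nu}, w.h.p. $\Pi+1\le2^{\gamma\lambda/3}$ and $\nu-K\ge\gamma\lambda/2$. Again (\ref{equ:suff}) applies. \hfill\IEEEQED

\section{The Proof of Corollary~\ref{cor:sing}}\label{app:sing}
Put $p=m(1-\alpha)^m$. Then $\e^{-2d}\le\lambda\e^{-d\alpha}\le p\le\lambda\to0$. Two given rows are both zero with probability at most $(1-\alpha)^{2m}$. Hence a zero row exists with probability at least $p-p^2/2$, which gives the lower bound.

Suppose that the matrix is singular, and take a nonzero integer vector $\bu$ orthogonal to all columns. It is not constant. Divide $\bu-u_1\boldsymbol 1$ by the greatest common divisor of its entries. The resulting vector $\bw$ has entries of both parities and takes the same value on all columns. By Theorem~\ref{thm:span}, singularity with a balanced $\bw$ has probability at most $N^{-1/2}\le\alpha^{d/2}=o(p)$. Otherwise there is a parity set $U$ with $1\le|U|<m/100$.

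We use the notation of Appendix~\ref{app:balanced} with $K=m$. First, $E_1=p+m\alpha^m=(1+o(1))p$. By (\ref{equ:large}) and (\ref{equ:middle}), the sizes $u>m/(100d)$ contribute at most $\e^{-m/5}+2m\e^{-m/800}=o(p)$. For the remaining sizes, (\ref{equ:Eu}) gives
\begin{equation*}
E_u\le2\e^{u\psi(u)},\qquad \psi(u)=\ln\frac{\e m}u-d+3ud\alpha .
\end{equation*}
The function $\psi$ is convex. Evaluating it at the ends of $[1,m/(100d)]$ shows that, on this interval,
\begin{equation*}
\e^{\psi(u)}\le\vartheta:=\max\{\lambda\e^{1+3d\alpha},\ \e^{-0.9d}\}.
\end{equation*}
We have $\lambda\e^{7d\alpha}\to0$. Indeed, $d\alpha\to0$ if $d\le2\ln m$, and otherwise $\lambda\le\e^{-d/2}$. Hence $\vartheta\to0$ and $\vartheta^2=o(p)$. The sizes $2\le u\le m/(100d)$ therefore contribute $O(\vartheta^2)=o(p)$. \hfill\IEEEQED

\section{The Proof of Theorem~\ref{thm:main}}\label{app:main}
By Theorem~\ref{thm:set}, $\|\by\|_0=\nu$, and $\mathbb S$ is the event that $[\bA_\Omega\ \bA_j]$ has full column rank for every $j\notin\Omega$.

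Let $K\ge K_0$, and fix $j\notin\Omega$. If $\mathbb S$ holds and $\nu\le K$, then $\bA_\Omega$ spans all vectors supported on its nonzero rows. So $\bA_j$ must meet a zero row of $\bA_\Omega$. Therefore
\begin{equation}\label{equ:converse}
\PP\{\mathbb S,\ \nu\le K\}\le d(1-\alpha)^K\le d\e^{2-d}\to0 .
\end{equation}

Now let $K_0\le K\le m-1$, and suppose that $\mathbb B$ holds but $\mathbb S$ fails. Either the $K$ support columns are dependent, or some $\bA_j$ with $j\notin\Omega$ lies in their span. In the latter case, (\ref{equ:extend}) shows that these $K+1$ dependent columns lie on a balanced hyperplane. Theorem~\ref{thm:span}, with $\varepsilon=\gamma/2$ and $k\in\{K,K+1\}$, gives
\begin{equation}\label{equ:direct}
\PP\{\mathbb B,\ \mathbb S^c\}\le(n-K+1)N^{-1+\gamma/2}\le N^{-\gamma/2}\to0 .
\end{equation}

For $K\ge K_0$, the first part of the theorem follows from (\ref{equ:converse}), (\ref{equ:direct}) and Lemma~\ref{lem:balanced}. Here the case $K\ge m$ needs only (\ref{equ:converse}). The success statement of the second part follows from (\ref{equ:direct}) and Lemma~\ref{lem:balanced}. If $m-K\le(1-\gamma)\lambda$ and $\lambda\to\infty$, then $K\ge K_0$ by (\ref{equ:facts}), and $\nu\le K$ w.h.p. by Lemma~\ref{lem:nu}. So (\ref{equ:converse}) gives the failure statement.

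Finally, let $K<K_0$. Adjoin $K_0-K$ fresh random columns to $\bA_\Omega$, and keep the $n-K$ other columns. Success for the enlarged system implies $\mathbb S$. The enlarged system satisfies $\mathbb B$ w.h.p. by Lemma~\ref{lem:balanced}. Indeed, in the first part it has more than $K_0$ nonzero rows w.h.p. by Lemma~\ref{lem:nu}, and in the second part $m-K_0\ge(1+\gamma)\lambda$ by (\ref{equ:facts}). The bound (\ref{equ:direct}) depends only on the number of columns outside the support, so $\PP\{\mathbb S\}\to1$. Since also $\nu>K$ w.h.p. by Lemma~\ref{lem:nu}, both parts hold in this case too. \hfill\IEEEQED

\section{The Proof of Theorem~\ref{thm:alg}}\label{app:alg}
We use two results of \cite[Props.~1.12 and 1.26]{LLL}. A reduced basis of an integer lattice of rank $m$ can be computed in polynomial time. If the lattice contains $t$ independent vectors of length at most $D$, then the first $t$ vectors of a reduced basis have length at most $2^{(m-1)/2}D$.

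Put $V=\operatorname{span}\bA_\Omega$, $t=m-\dim V$ and $R=m^{2m}$. Note that $\|\hat\by-2^B\by\|_\infty\le1$. By Cramer's rule and Hadamard's inequality, $V^\perp$ contains $t$ independent integer vectors $\bu$ with $\|\bu\|_\infty\le m^{m/2}$. For these, $|\bu^T\hat\by|\le\|\bu\|_1$, so their lattice vectors have length at most $2m^{m/2+1}$. Hence the first $t$ reduced vectors have length at most $R$, and $\hat{\mathcal U}$ contains $t$ independent vectors.

Conversely, every $\bu\in\hat{\mathcal U}$ satisfies
\begin{equation}\label{equ:short}
\|\bu\|_\infty\le R,\qquad|\bu^T\by|\le(m+1)R\,2^{-B}.
\end{equation}
These conditions do not involve $\bv$. If $\bu\in\ZZ^m\setminus V^\perp$, then $\bu^T\by$ is a nontrivial integer combination of the independent amplitudes, so its density is at most $\Lambda$. The probability that some such $\bu$ satisfies (\ref{equ:short}) is therefore at most
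\begin{equation*}
(3R)^m\cdot2\Lambda(m+1)R\,2^{-B}\le\Lambda m^{5m^2}2^{-B}.
\end{equation*}
Outside this event $\hat{\mathcal U}$ spans $V^\perp$. The signal is almost surely generic, so $\hat\Gamma=\Gs$ by (\ref{equ:closure}).

On $\mathbb S$, the determinant of $\bA_\Omega^T\bA_\Omega$ is a positive integer, and all singular values of $\bA_\Omega$ are at most $m$. The least of them is thus at least $m^{1-K}$. It follows that $\|\hat\bx-\bx\|_2\le m^{K-1}\|\bv\|_2\le m^m\|\bv\|_\infty$. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{TG} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{FlR} A.~K. Fletcher and S.~Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
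\bibitem{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{ZWYM} X.~Zhao, J.~Wen, H.~Yang, and X.~Ma, ``Confined orthogonal matching pursuit for sparse random combinatorial matrices,'' arXiv:2501.01008, 2025.
\bibitem{KDXH} M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu, and B.~Hassibi, ``Sparse recovery of nonnegative signals with minimal expansion,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{JAS} O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{SBB} S.~Sarvotham, D.~Baron, and R.~G. Baraniuk, ``Sudocodes: Fast measurement and reconstruction of sparse signals,'' in \emph{Proc. IEEE ISIT}, 2006.
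\bibitem{ZP} F.~Zhang and H.~D. Pfister, ``Verification decoding of high-rate LDPC codes with applications in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{FKS} A.~Ferber, M.~Kwan, and L.~Sauermann, ``Singularity of sparse random matrices: Simple proofs,'' \emph{Combin. Probab. Comput.}, vol.~31, 2022.
\bibitem{LLY} D.~Li, A.~E. Litvak, and T.~Yu, ``Least singular values of shifted sparse random combinatorial matrices,'' arXiv:2604.10446, 2026.
\bibitem{Tik} K.~Tikhomirov, ``Singularity of random Bernoulli matrices,'' \emph{Ann. of Math.}, vol.~191, 2020.
\bibitem{LT} A.~E. Litvak and K.~E. Tikhomirov, ``Singularity of sparse Bernoulli matrices,'' \emph{Duke Math. J.}, vol.~171, 2022.
\bibitem{JSS} V.~Jain, A.~Sah, and M.~Sawhney, ``Singularity of discrete random matrices,'' \emph{Geom. Funct. Anal.}, vol.~31, 2021.
\bibitem{HSW} X.~Hu, Z.~Song, and X.~Wu, ``Sharp singularity asymptotics for discrete random matrices,'' arXiv:2609.39463, 2026.
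\bibitem{Odl} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
\bibitem{RRG} ``Singularity of random regular graphs,'' arXiv:2612.20674, 2026.
\bibitem{LO} J.~C. Lagarias and A.~M. Odlyzko, ``Solving low-density subset sum problems,'' \emph{J. ACM}, vol.~32, 1985.
\bibitem{Fri} A.~M. Frieze, ``On the Lagarias--Odlyzko algorithm for the subset sum problem,'' \emph{SIAM J. Comput.}, vol.~15, 1986.
\bibitem{GKZ} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik, ``Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol.~261, 1982.
\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski, \emph{Random Graphs}. Wiley, 2000.
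\end{thebibliography}

\end{document}
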